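\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cone}{\operatorname{Cone}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\V}{\mathscr V}
\newcommand{\W}{\mathscr W}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{Frequency-weighted $\mathcal H_2$-pseudo-optimal model order reduction\\ with a global error bound and quadratic order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pseudo-optimal model order reduction enforces a subset of the $\mathcal H_2$-optimality conditions for given interpolation data, but it does not say how far the result is from the global optimum. In this paper, we select the data so that this gap is bounded. Consider a stable system with $m$ inputs and $p$ outputs and stable input and output weights, all with rational realizations. Let $e_k$ be the infimum of the frequency-weighted $\mathcal H_2$-error over stable models of order $k$. We construct a stable model of order $O(\min(m,p)k^2/\varepsilon)$ whose error is at most $(1+\varepsilon)e_k+\eta$. It satisfies the double-sided optimality conditions for its input and output matrices exactly, and the bound on its order does not depend on the weights or on $\eta$. The algorithm is deterministic, and its running time is polynomial in the input length, $k$, $1/\varepsilon$, and $\log(1/\eta)$. We also prove that, under the exponential time hypothesis, no polynomial-time algorithm can lower the exponent $2$ of $k$. This holds even for systems with many inputs, one output, and only an input weight.

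\medskip\noindent\emph{Keywords:} $\mathcal H_2$-optimal, frequency-weighted, model reduction, pseudo-optimal, error bound.
\end{abstract}

\section{Introduction}
Model order reduction (MOR) replaces a high-order system with a reduced-order model (ROM) that is cheaper to simulate and implement. In frequency-weighted MOR, the error is filtered by input and output weights before its norm is taken. Controller reduction leads to such a criterion, with weights determined by the closed loop. These weights can have high order and a wide dynamic range, so guarantees that do not depend on them are of particular interest.

Balanced truncation was extended to the weighted problem in \citep{enns}, and Hankel norm approximation in \citep{latham}. The bounds of \citep{anderson} for the latter contain a factor that depends on the weight. For the $\mathcal H_2$-norm, first-order optimality conditions are given in \citep{halevi} for one weight and in \citep{diab,petersson} for two. The iterative rational Krylov algorithm \citep{irka} was adapted to one weight in \citep{anic,breiten}. The resulting iterations do not satisfy the weighted conditions exactly in general. A recent Newton method \citep{angino} preserves stability in the unweighted scalar case, and it also addresses first-order conditions.

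Pseudo-optimal methods \citep{wolf} fix the poles of the ROM and enforce the condition for one of its matrices. The closest earlier work is that of \citet{powi}, who develop pseudo-optimal weighted interpolation (POWI). Their main theorem gives a stable ROM that satisfies one optimality condition exactly when there is a single weight. Their double-sided algorithm and its successor \citep{oblique} satisfy the conditions approximately. The error of single-sided POWI does not increase when interpolation data are added, but no rate is proved, and an optimized selection of the data is left as future work. We know of no published polynomial-time method whose weighted $\mathcal H_2$-error is bounded in terms of the global optimum with an order bound independent of the weights.

In this paper, we present such a method for stable systems and weights with rational realizations. Theorem 1 gives a stable ROM of order $O(\min(m,p)k^2/\varepsilon)$ that satisfies both double-sided pseudo-optimality conditions exactly. Its error exceeds that of the best stable ROM of order $k$ by at most a factor $1+\varepsilon$ and an arbitrarily small additive term. Theorem 2 shows that, under the exponential time hypothesis, order $O(k^{2-\alpha})$ cannot be achieved in polynomial time for any $\alpha>0$, even for single-output systems with many inputs. The results are theoretical: the constants are large, and we make no claim of practical efficiency.

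Several of our tools are borrowed. Convex relaxations for stable rational fitting appear in \citep{sou}, and our reweighting follows \citep{clarkson,freund}. The exponent $2$ has a classical counterpart: a $k$-fold zero on the unit circle raises the least norm of a monic polynomial of degree $N$ by a factor $\exp(\Omega(k^2/N))$ \citep{lachance,totik}. The lower bound uses the hashing idea of \citet{marx}, the use of dispersers by \citet{umans}, and the standard encoding of monotone formulas as linear systems \citep{karchmer}.

\section{Preliminaries}
Let $G(s)=C(sI-A)^{-1}B+D$ have $m$ inputs and $p$ outputs, and put $G_0=G-D$. Let $\V(s)$ and $\W(s)$ be proper input and output weights, which may be rectangular or singular. All three systems are given by realizations with rational entries and Hurwitz state matrices. The input length is the number of bits in the data. We write
\[
\|F\|_w=\|\W F\V\|_{\mathcal H_2},\qquad
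e_k=\inf\{\|G-G_k\|_w:\ G_k\text{ real, proper, stable, of order at most }k\}.
\]
The feedthrough of $G_k$ is unrestricted, and $\|F\|_w=\infty$ if $\W F\V$ is not strictly proper. The semi-inner product of $\|\cdot\|_w$ is $\langle\cdot,\cdot\rangle_w$.

For a real Hurwitz polynomial $\Delta$, let $\cR_\Delta$ be the space of strictly proper functions $P/\Delta$ with $P$ a real $p\times m$ polynomial matrix. The Euclidean norm of a vector is $|\cdot|$. For $\zeta=\sigma+\ii y$ with $\sigma>0$, the harmonic measure on $\mathbb R$ is
\[
d\omega_\zeta(x)=\frac{\sigma\,dx}{\pi(\sigma^2+(x-y)^2)}.
\]

\subsection{POWI \citep{powi}}
Let $\W=I$, and let a pair $(S,L)$ encode interpolation points in the right half-plane and their tangential directions. Input-sided POWI (I-POWI) returns a ROM $\tilde G_r=(\tilde A_r,\tilde B_r,\tilde C_r,D)$ in which $(\tilde A_r,\tilde B_r)$ is similar to $(-S^T,-L^T)$. It requires the weighted controllability Gramian of this pair to be nonsingular. Theorem 1 of \citep{powi} shows that the poles are the mirror images of the interpolation points and that $\partial\|(G-\tilde G_r)\V\|_{\mathcal H_2}^2/\partial\tilde C_r=0$. The case $\V=I$ is dual.

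\subsection{Hankel Norm Approximation}
We use two known facts about a real, stable, proper, column-valued rational function $h$ with Hankel norm $\|h\|_H$. The first is the theorem of \citet{bonsall} in the vector form of \citep[Theorem 1.1 and Lemma 2.1]{treil}, transferred to the half-plane:
\begin{equation}\label{bonsall}
\|h\|_H^2\le4e\sup_{\re\zeta>0}\Big(\int|h(\ii x)|^2\,d\omega_\zeta(x)-|h(\zeta)|^2\Big).
\end{equation}
The second is the suboptimal Nehari solution \citep{glover,green}. If $\theta>\|h\|_H$, there is a real, proper, antistable $K$, of order at most that of $h$, with $|h-K|\le\theta$ on the imaginary axis. A realization of $K$ is obtained by matrix products and one inversion from $\theta$, a minimal realization of $h$, and its Gramians.

\section{Main Work}
We call a ROM pseudo-optimal if it satisfies both conditions
\begin{equation}\label{opt}
\frac{\partial}{\partial\tilde B_r}\|\W(G-\tilde G_r)\V\|_{\mathcal H_2}^2=0,\qquad
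\frac{\partial}{\partial\tilde C_r}\|\W(G-\tilde G_r)\V\|_{\mathcal H_2}^2=0.
\end{equation}
We first enforce \eqref{opt} for prescribed poles. We then select the poles by keeping a probability distribution on the possible poles of a nearly optimal model of order $k$. The distribution determines a semidefinite program, which either gives a good denominator or shows how to improve the distribution.

Fix an integer $k\ge1$ and rational $\varepsilon,\eta\in(0,1]$, and put $\delta=\varepsilon/1000$. Constants in this section are absolute. ``Polynomial'' means polynomial in the input length, $k$, $1/\varepsilon$, and $\log(1/\eta)$.

\subsection{Pseudo-optimal ROM with Prescribed Poles}
Let $\Delta$ be a real Hurwitz polynomial. The mirror images of its roots are the interpolation points. Let $(A_\Delta,B_\Delta)$ be the controller form with characteristic polynomial proportional to $\Delta$. For a basis $(F_l)$ of $\cR_\Delta$, solve the normal equations
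\begin{equation}\label{normal}
\sum_{l'}\langle F_l,F_{l'}\rangle_w\,x_{l'}=\langle F_l,G_0\rangle_w\quad\text{for all }l,
\qquad\text{and set}\quad\tilde G_r=D+\sum_lx_lF_l.
\end{equation}
Each inner product is obtained from one Sylvester equation. If $m\le p$, realize $\tilde G_r$ with $\tilde A_r=A_\Delta\otimes I_m$ and $\tilde B_r=B_\Delta\otimes I_m$. Otherwise use $\tilde A_r=A_\Delta^T\otimes I_p$ and $\tilde C_r=B_\Delta^T\otimes I_p$. The remaining matrix holds the numerator coefficients. This least-squares step is classical, and we record what it gives for this realization.

\head{Lemma 1:} The ROM \eqref{normal} is stable, has order $\min(m,p)\deg\Delta$, minimizes $\|G-\tilde G_r\|_w$ over $D+\cR_\Delta$, and satisfies \eqref{opt}.

\head{Proof:} The normal equations are solvable, and their solutions are the minimizers. The minimal polynomial of $\tilde A_r$ is proportional to $\Delta$. Hence $C'(sI-\tilde A_r)^{-1}B'\in\cR_\Delta$ for all $B'$ and $C'$. Thus $(\tilde B_r,\tilde C_r)$ is a joint global minimizer for fixed $\tilde A_r$, which gives \eqref{opt}.\done

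\subsection{Choice of the Interpolation Data}
We first confine the unknown poles to a region
\[
\Lambda_b=\{\lambda:\ \re\lambda\le-2^{-b},\ |\lambda|<2^b\}.
\]

\head{Lemma 2:} A polynomially bounded integer $b$ with the following property can be computed. There exist a real polynomial $q$ of degree $k+1$ with all roots in $\Lambda_b$, and $g\in\cR_q$, such that $\|G_0-g\|_w\le e_k+\eta/2$.

\head{Proof:} Choose $G_k$ with error at most $e_k+\eta/4$. Write $G_k-D=P/q_0$, where $q_0$ is Hurwitz of degree $k$ and $\deg P\le k$. Put $R=2^{b-1}\ge2$. For each root $\lambda$ of $q_0$, counted with multiplicity, and once for $\lambda=\infty$, define
\[
X_\lambda=\frac{s-\lambda}{s-\lambda+1/R}\quad(|\lambda|\le R),\qquad
X_\lambda=\frac{1-s/\lambda}{1-s/\lambda+s/R}\quad(|\lambda|>R).
\]
Both are bounded by $1$ on the imaginary axis. The first has its pole in $\Lambda_b$. The pole $\lambda'$ of the second satisfies $1/\lambda'=1/\lambda-1/R$. Hence $R/2\le|\lambda'|\le R$ and $\re\lambda'\le-R/4$, so $\lambda'\in\Lambda_b$ too.

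Let $M_0/|1+\ii x|$ bound the Frobenius norm of $(\W G_0\V)(\ii x)$. A rational $M_0$ of polynomial length is obtained from the Gramians of $(s+1)\W G_0\V$, by the Hankel singular value bound on the $\mathcal H_\infty$-norm \citep{glover}. In the two cases, $|1-X_\lambda(\ii x)|$ is at most $R^{-1}/|\ii x-\lambda+1/R|$ and $\min(2,8|x|/R)$, respectively. Integration gives $\|(1-X_\lambda)G_0\|_w=O(M_0/\sqrt R)$.

Put $X=\prod X_\lambda$ and $g=X(G_k-D)$. Then $g$ is real and strictly proper, with a denominator of the required form. Since $G_0-g=(1-X)G_0+X(G-G_k)$ and $|1-X|\le\sum|1-X_\lambda|$, its error is at most $e_k+\eta/4+O(kM_0/\sqrt R)$. Choose $b$ so that the last term is at most $\eta/4$.\done

Let $\cT$ be the binary tree of intervals obtained by repeatedly bisecting $[-2^b,2^b)$ down to length $2^{-b}$. It has fewer than $2^{2b+2}$ nodes. A node $I$ has center $c_I$ and length $|I|$. For $\lambda\in\Lambda_b$, let $v(\lambda)$ be the node that contains $\im\lambda$ and satisfies $|v(\lambda)|\le-\re\lambda<2|v(\lambda)|$. Then
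\begin{equation}\label{inside}
|\lambda-\ii c_a|\le3|a|\quad\text{for every node }a\supseteq v(\lambda).
\end{equation}

Let $\mu$ be a probability distribution on the nodes of $\cT$, and let $N=2^J$. For each level $j=0,\dots,J$, start from the full tree and repeat the following while the remaining mass exceeds $2^j/N$. Descend from the root to a node whose remaining subtree has mass above $2^j/N$, but for which no child's remaining subtree does. Select this node and remove its subtree.

Fewer than $N/2^j$ nodes are selected. Add the root and all lowest common ancestors to obtain a set $\Gamma_j$ of at most $2N/2^j$ \emph{anchors}. The connected components of $\cT\setminus\Gamma_j$ are the \emph{cells} of level $j$. Each cell has mass at most $2^j/N$, and the parent of its top node is an anchor.

For $\re\zeta\ge0$, put
\[
\Cone(\zeta)=\{I\in\cT:\ |\zeta-\ii c_I|\le2|I|\}.
\]
This set contains the ancestors of each of its nodes and has at most five nodes of each length. Let $\ell_j(\zeta)$ be the least length of a node in $\Gamma_j\cap\Cone(\zeta)$, or $\infty$ if there is none. A cell of level $j$ is \emph{exposed} to $\zeta$ if it contains a node of $\Cone(\zeta)$ of length $\ell_j(\zeta)/2$. The union $U_j(\zeta)$ of the exposed cells satisfies
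\begin{equation}\label{exposed}
\mu(U_j(\zeta))\le5\cdot2^j/N.
\end{equation}
For a node $a$ and $\lambda\in\Lambda_b$, define
\[
\chi_{a,\lambda}(\zeta)=\frac{|a|^2\,|\zeta-\lambda|^2}{\big|\zeta+|a|-\ii c_a\big|^2\,\big(|a|^2+|\lambda-\ii c_a|^2\big)}.
\]
The Cauchy--Schwarz inequality gives $0<\chi_{a,\lambda}\le1$ on the imaginary axis.

\head{Lemma 3:} If $\re\zeta\ge0$ and $v(\lambda)\notin U_j(\zeta)$, then $\chi_{a,\lambda}(\zeta)\ge36^{-2}$ for some $a\in\Gamma_j$.

\head{Proof:} Put $v=v(\lambda)$. Let $a_0\in\Gamma_j$ be the smallest anchor with $a_0\supseteq v$, and put $\ell=\min(|a_0|,\ell_j(\zeta))$. By \eqref{inside} and the definition of the cone, some $a\in\Gamma_j$ has length $\ell$ and has $\ii c_a$ within $3\ell$ of $\zeta$ or of $\lambda$. Therefore
\[
\sqrt{\chi_{a,\lambda}(\zeta)}\ge\frac{|\zeta-\lambda|}{4(4\ell+|\zeta-\lambda|)},
\]
and it suffices to prove $|\zeta-\lambda|\ge\ell/2$. If $|v|\ge\ell$, this follows from $-\re\lambda\ge|v|$. Otherwise the node $I\supseteq v$ of length $\ell/2$ lies in the same cell as $v$. If $I$ were in $\Cone(\zeta)$, then so would $a_0$ be. This would give $\ell=\ell_j(\zeta)$, and the cell would be exposed. Hence $I\notin\Cone(\zeta)$, and $|\zeta-\lambda|\ge|\zeta-\ii c_I|-|I|/2>3\ell/4$.\done

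Let $\mathcal A$ be the list of the anchors of all levels and their reflections about $0$, each repeated $\beta=2\cdot36^2$ times. Define the real Hurwitz polynomials
\begin{equation}\label{Omega}
\Omega_0(s)=\prod_{a\in\mathcal A}(s+|a|-\ii c_a),\qquad
\Omega=\Omega_0^{k+1},\qquad\nu=\deg\Omega\le8\beta(k+1)N.
\end{equation}
The next lemma shows that a contraction with denominator $\Omega$ can cancel any $k+1$ poles, with a loss in modulus that is small on average over $\mu$.

\head{Lemma 4:} There are an absolute constant $c_1$ and functions $\kappa_\zeta:\cT\to[0,1]$, for $\re\zeta>0$, with the following properties.\\
(i) $\sum_v\mu(v)\kappa_\zeta(v)\le c_1/N$.\\
(ii) For every real polynomial $q$ with roots $\lambda_0,\dots,\lambda_k\in\Lambda_b$, there is a real polynomial $q_1$ such that $X=qq_1/\Omega$ is bounded by $1$ in the right half-plane and
\[
1-|X(\zeta)|^2\le\sum_{l=0}^k\kappa_\zeta(v(\lambda_l))\qquad(\re\zeta>0).
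\]
(iii) $\kappa_\zeta$ is constant on each component of $\cT\setminus\bigcup_j\Gamma_j$. Its values are multiples of $1/N$, computable in time polynomial in $N$, $b$, and the bit length of $\zeta$.

\head{Proof:} \emph{Construction of $X$.} Put
\[
\Phi_\lambda(x)=1-\prod_{a\in\mathcal A}\big(1-\chi_{a,\lambda}(\ii x)\big).
\]
Then $\chi_{a,\lambda}(\ii x)\le\Phi_\lambda(x)\le1$ for every anchor $a$, and $\Phi_{\bar\lambda}(x)=\Phi_\lambda(-x)$. Expanding the product shows that $|\Omega_0(\ii x)|^2\Phi_\lambda(x)$ is a polynomial in $x$ divisible by $|\ii x-\lambda|^2$. Thus $|\Omega(\ii x)/q(\ii x)|^2\prod_l\Phi_{\lambda_l}(x)$ is a positive even polynomial. Let $q_1$ be its real Hurwitz spectral factor.

Then $|X(\ii x)|^2=\prod_l\Phi_{\lambda_l}(x)\le1$, and $X$ has no zeros or poles in the right half-plane. The Poisson formula gives
\[
1-|X(\zeta)|^2=1-\exp\Big(-\sum_lL_{\lambda_l}\Big)\le\sum_l\min(1,L_{\lambda_l}),
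\qquad L_\lambda=-\int\log\Phi_\lambda\,d\omega_\zeta.
\]
It remains to bound $\min(1,L_\lambda)$ by a suitable function of $v=v(\lambda)$.

\emph{Frequencies at which $v$ is not exposed at level $0$.} Let $j(x,v)$ be the least $j$ with $v\in U_j(\ii x)$, or $J+1$ if there is none. By Lemma 3, each level below $j(x,v)$ contributes a factor at most $(1-36^{-2})^\beta\le1/4$ to the product. Hence $1-\Phi_\lambda(x)\le4^{-j(x,v)}$. Put $Y(v)=\int4^{-j(x,v)}d\omega_\zeta(x)$. By \eqref{exposed},
\begin{equation}\label{Y}
\sum_v\mu(v)Y(v)\le\sum_{j=0}^J4^{-j}\,\frac{5\cdot2^j}{N}+4^{-J-1}\le\frac{11}{N}.
\end{equation}
The set where $j(x,v)\ge1$ contributes at most $2Y(v)$ to $L_\lambda$.

If $v\in\Gamma_0$, that set is all of $\mathbb R$. Otherwise let $\cC$ be the cell of level $0$ containing $v$, and let $I$ be its top node. The remaining frequencies form the set
\[
H_\cC=\{x:\ \cC\text{ is exposed to }\ii x\}\subseteq I^*:=[c_I-2|I|,\,c_I+2|I|].
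\]
Let $L_\lambda^0$ be their contribution. Call $\cC$ \emph{far} if $|\zeta-\ii c_I|>3|I|$, and \emph{near} otherwise. Put $s_\cC=\omega_\zeta(I)$ for far cells and $s_\cC=\omega_\zeta(H_\cC)^{1/2}$ for near cells. We claim that
\begin{equation}\label{claim}
L_\lambda^0=O(s_\cC)\quad\text{if }v\notin U_0(\zeta),\qquad\text{and}\qquad\sum_\cC s_\cC=O(1).
\end{equation}

\emph{Far cells.} The density of $\omega_\zeta$ varies by a factor at most $25$ on $I^*$. The parent $a$ of $I$ is an anchor. By \eqref{inside}, $\Phi_\lambda(x)\ge(x-\im\lambda)^2/(100|a|^2)$ on $I^*$. Since $\im\lambda\in I$, the integral of $-\log\Phi_\lambda$ over $I^*$ with respect to $dx$ is $O(|I|)$. Thus $L_\lambda^0=O(\omega_\zeta(I))$.

Let $I'=I$ if $I$ is a leaf. Otherwise let $I'$ be a child of $I$ whose subtree contains no node of $\Gamma_0$. Such a child exists because $I\notin\Gamma_0$ and $\Gamma_0$ is closed under lowest common ancestors. The whole subtree of $I'$ lies in $\cC$, so the intervals $I'$ of different cells are disjoint. As $s_\cC\le50\,\omega_\zeta(I')$, the sum over the far cells is at most $50$.

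\emph{Near cells.} For $\re\xi<0$, the function $x\mapsto\log(|\ii x-\xi|/|\zeta-\xi|)$ has norm $O(1)$ in $L^2(\omega_\zeta)$. Indeed, an affine change of variable reduces to $\zeta=1$. The triangle inequality then bounds its modulus by $\log(1+|1-\ii x|)+\log(1+1/|x-\im\xi|)$. Apply this with $\xi=\lambda$ and $\xi=-|a|+\ii c_a$, where $a$ is the anchor given by Lemma 3 at $\zeta$. It follows that $\log\chi_{a,\lambda}(\ii x)$ has norm $O(1)$ in $L^2(\omega_\zeta)$. The Cauchy--Schwarz inequality gives $L_\lambda^0=O(s_\cC)$.

Write $\zeta=\sigma+\ii y$ and $R=2^j\sigma$, where $j\ge0$ is an integer. We count the near cells for which $H_\cC$ meets $[y-R,y+R]$. The top node of a near cell has length at least $\sigma/3$, and at most seven such nodes have any given length. So at most $7(j+3)$ near cells have a top node shorter than $2R$.

Among the other near cells, let $I_1$ be a shortest top node. If $|x-y|\le R$, the parent of $I_1$ is an anchor in $\Cone(\ii x)$, so $\ell_0(\ii x)\le2|I_1|$. Any of these cells that is exposed to $\ii x$ therefore contains a node of $\Cone(\ii x)$ of length $|I_1|$. The center of that node is within $5|I_1|/2$ of $y$, which allows at most six cells.

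Consequently all but $7j+27$ near cells satisfy $\omega_\zeta(H_\cC)\le\omega_\zeta\{|x-y|>R\}\le2^{-j}$. Summing over $j$ completes the proof of \eqref{claim}.

\emph{Definition of $\kappa_\zeta$.} Let $c_0$ be the constant in the first part of \eqref{claim}. We have proved
\[
\min(1,L_\lambda)\le\min\big\{1,\ \mathbf 1_{U_0(\zeta)}(v)+2Y(v)+c_0s_\cC\big\},
\]
where the last term is omitted for $v\in\Gamma_0$. Define $\kappa_\zeta(v)\le1$ by rounding the right side up to a multiple of $1/N$, with error at most $2/N$. This gives (ii). Each cell of level $0$ has mass at most $1/N$, so \eqref{exposed}, \eqref{Y}, and \eqref{claim} give (i).

Finally, $x\mapsto U_j(\ii x)$ is a step function with $O(1)$ dyadic breakpoints per anchor. Thus $Y(v)$ and $s_\cC$ are computed from polynomially many arctangents and a square root. Outside the anchors, they depend on $v$ only through the cells containing it. This gives (iii).\done

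\subsection{Semidefinite Test}
Put $\varphi(s)=(1,s,\dots,s^\nu)^T/\Omega(s)$. We need a finite set of points that controls all functions with denominator $\Omega$. From now on, $N$ is polynomially bounded.

\head{Lemma 5:} A polynomial-size set $\cN$ of rational points in the open right half-plane can be computed with the following property. Let $h$ be a vector whose entries are linear combinations of those of $\varphi$. For every $z$ in the closed right half-plane, including $\infty$, some $\zeta\in\cN$ satisfies $|h(z)-h(\zeta)|\le\delta\|h\|_\infty$.

\head{Proof:} Let $\xi$ run over the roots of $\Omega$. In the left half-plane, the maximum principle gives $|h(s)|\le\|h\|_\infty\prod_\xi|s+\bar\xi|/|s-\xi|$. Moreover,
\[
|s+\bar\xi|\le|s-\xi|+2\min(|\re s|,|\xi|).
\]
Let $d(z)$ be the distance from $z$ to the roots, and let $R_0=4\nu\max|\xi|$. It follows that $|h|\le(1+2/(3\nu))^\nu\|h\|_\infty\le2\|h\|_\infty$, both for $|s-z|\le d(z)/(4\nu)$ and for $|s|\ge R_0$. On these two regions, the Schwarz lemma gives
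\[
|h(s)-h(z)|\le\frac{12\nu|s-z|}{d(z)}\|h\|_\infty,\qquad
|h(s)-h(\infty)|\le\frac{3R_0}{|s|}\|h\|_\infty.
\]
One large point therefore serves all $z$ with $|z|\ge6R_0/\delta$. For the other $z$, we have $2^{-b}\le d(z)\le7R_0/\delta$. For each root $\xi$ and each power of two $t$ in this range, take a square grid of mesh $\delta t/(24\nu)$. Include its points that lie in the open right half-plane within $3t$ of $\xi$.\done

For $z\in\mathbb R^{\nu+1}$, the squared $\|\cdot\|_w$-distance from $(z^T\varphi)G_0$ to $\cR_\Omega$ is a positive semidefinite quadratic form $z^TEz$. Its matrix $E$ is obtained from normal equations as in \eqref{normal}. For a real symmetric $Z$, put $Z[\zeta]=\varphi(\zeta)^*Z\varphi(\zeta)$. For $\gamma>0$, define
\[
\cZ=\{Z\succeq0:\ \tr(EZ)\le\gamma^2,\ Z[\zeta]\le1\text{ for all }\zeta\in\cN\}.
\]
The test computes $Z\in\cZ$ and a probability vector $\rho$ on $\cN$ such that
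\begin{equation}\label{game}
\max_{Z'\in\cZ}\sum_{\zeta\in\cN}\rho(\zeta)Z'[\zeta]\le\min_{\zeta\in\cN}Z[\zeta]+\delta.
\end{equation}
Such a pair exists by the minimax theorem, and its computation is described in Section 4.1. The test \emph{succeeds} if $\min_{\zeta\in\cN}Z[\zeta]\ge1-2\delta$, and \emph{fails} otherwise.

\head{Lemma 6:} (i) If the test fails, every $X=z^T\varphi$ with $z$ real, $\|X\|_\infty\le1$, and $z^TEz\le\gamma^2$ satisfies $\sum_\zeta\rho(\zeta)(1-|X(\zeta)|^2)\ge\delta$.\\
(ii) If the test succeeds, one can construct from $Z$ a real Hurwitz polynomial $\Delta$ of degree at most $2\nu$ such that $\|G_0-g\|_w\le(1+\varepsilon/5)\gamma$ for some $g\in\cR_\Delta$.

\head{Proof:} (i) Apply \eqref{game} to $Z'=zz^T$.

(ii) Write $Z=\sum_lz_lz_l^T$ with real $z_l$, and let $h$ be the column with entries $h_l=z_l^T\varphi$. There are $Y_l\in\cR_\Omega$ with
\[
\sum_l\|h_lG_0-Y_l\|_w^2=\tr(EZ)\le\gamma^2.
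\]
We have $1-2\delta\le|h|^2\le1$ on $\cN$. Lemma 5 gives $\|h\|_\infty\le1/(1-\delta)$, and then
\[
1-4\delta\le|h(s)|\le1+2\delta\qquad(\re s\ge0\text{ or }s=\infty).
\]
By \eqref{bonsall}, $\|h\|_H^2\le48e\delta<132\delta$. Choose a rational $\theta>0$ with $132\delta\le\theta^2\le192\delta$, and let $K$ be the Nehari solution of Section 2.2.

The row $u(s)=K(-s)^T$ is stable and equals $K^*$ on the imaginary axis. On the axis and at $\infty$, $\re(uh)\ge|h|(|h|-\theta)>0$. Hence $uh$ has no zero in the closed right half-plane or at $\infty$. Let $\Omega_u$ be the characteristic polynomial of $u$, which has degree at most $\nu$. Then $\Delta=\Omega_u\Omega\,uh$ is a Hurwitz polynomial of the same degree as $\Omega_u\Omega$, and
\[
g=\frac{\sum_lu_lY_l}{uh}\in\cR_\Delta,\qquad
G_0-g=\frac{\sum_lu_l\,(h_lG_0-Y_l)}{uh}.
\]
On the axis, $h$ is within $\theta$ of the line spanned by $K$. Therefore
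\[
\frac{|uh|^2}{|u|^2}\ge|h|^2-\theta^2\ge1-200\delta=1-\varepsilon/5.
\]
The scalars $u_l/(uh)$ commute with both weights. The Cauchy--Schwarz inequality at each frequency thus gives $\|G_0-g\|_w^2\le\gamma^2/(1-\varepsilon/5)\le(1+\varepsilon/5)^2\gamma^2$.\done

\subsection{Q-POWI}
We now combine these steps into quasi-optimal POWI (Q-POWI). Let $N$ be the least power of two that is at least $4c_1(k+1)/\delta$, and put $t_{\max}=\lceil6(k+1)(b+1)/\delta\rceil$. Try the values $\gamma=(\eta/2)(1+\varepsilon/2)^l$ for $l=0,1,\dots$ in turn. For each value, start from the uniform distribution $\mu$ and perform at most $t_{\max}$ rounds. A round builds $\Omega$ from $\mu$ and runs the test. If the test fails, the distribution is updated by
\begin{equation}\label{update}
f(v)=\sum_{\zeta\in\cN}\rho(\zeta)\kappa_\zeta(v),\qquad
\mu(v)\leftarrow\frac{\mu(v)(1+f(v))}{1+\sum_{v'}\mu(v')f(v')}.
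\end{equation}
At the first success, the ROM is computed from \eqref{normal} with the polynomial $\Delta$ of Lemma 6.

\head{Theorem 1:} Let $G$, $\V$, and $\W$ be stable and proper with rational realizations. Let $k\ge1$, and let $\varepsilon,\eta\in(0,1]$ be rational. Then Q-POWI terminates, and the following statements hold.\\
(i) The ROM $\tilde G_r$ is real and stable, and its order is at most $c\min(m,p)k^2/\varepsilon$, where $c$ is an absolute constant.\\
(ii) $\tilde G_r$ satisfies both conditions \eqref{opt} exactly.\\
(iii) $\|\W(G-\tilde G_r)\V\|_{\mathcal H_2}\le(1+\varepsilon)e_k+\eta$.\\
(iv) The algorithm is deterministic. Its number of bit operations is polynomial in the input length, $k$, $1/\varepsilon$, and $\log(1/\eta)$.

\head{Proof:} We first show that some round succeeds whenever $\gamma\ge e_k+\eta/2$. Fix $q$ and $g$ from Lemma 2, and put $v_l=v(\lambda_l)$ for the roots $\lambda_0,\dots,\lambda_k$ of $q$. Consider a failed round, and let $X$ be given by Lemma 4(ii) for that round. Then $Xg\in\cR_\Omega$ and
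\[
\|XG_0-Xg\|_w\le\|G_0-g\|_w\le\gamma.
\]
Lemmas 6(i) and 4(ii) give $\sum_lf(v_l)\ge\delta$. Lemma 4(i) gives $\sum_v\mu(v)f(v)\le\delta/(4(k+1))$. Since $0\le f\le1$, the update \eqref{update} increases $\sum_l\log\mu(v_l)$ by at least $\delta\log2-\delta/4>\delta/3$. This sum starts above $-(k+1)(2b+2)$ and is never positive. Hence $t_{\max}$ consecutive failures are impossible.

(i) By Lemma 1 and \eqref{Omega}, the order is at most $16\beta(k+1)N\min(m,p)$, and $N=O(k/\varepsilon)$. Stability follows from Lemma 1.

(ii) This also follows from Lemma 1.

(iii) The algorithm stops with $\gamma\le(1+\varepsilon/2)(e_k+\eta/2)$. By Lemmas 1 and 6(ii), the error is at most $(1+\varepsilon/5)\gamma\le(1+\varepsilon)e_k+\eta$.

(iv) This is proved in Section 4.1.\done

\head{Algorithm 1: Q-POWI}\\
\textbf{\textit{Input:}} Realizations of $G$, $\V$, and $\W$; target order $k$; tolerances $\varepsilon$ and $\eta$.\\
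\textbf{\textit{Output:}} ROM $(\tilde A_r,\tilde B_r,\tilde C_r,D)$.\\
(i) Compute $b$, $N$, and $t_{\max}$, and set $\gamma=\eta/2$.\\
(ii) Let $\mu$ be uniform on $\cT$.\\
(iii) Compute the anchors, $\Omega$, $\cN$, and $E$, and solve \eqref{game}.\\
(iv) If the test succeeds, compute $\Delta$ by Lemma 6 and return the ROM \eqref{normal}.\\
(v) Apply \eqref{update}. If fewer than $t_{\max}$ rounds have been run for this $\gamma$, go to (iii).\\
(vi) Multiply $\gamma$ by $1+\varepsilon/2$ and go to (ii).

\head{Remark 1:} Let $\W=I$, $S=-(A_\Delta\otimes I_m)^T$, and $L=-(B_\Delta\otimes I_m)^T$. Whenever I-POWI is defined for these data, it computes the unique minimizer over $D+\cR_\Delta$. Its transfer function is then that of Q-POWI, so Theorem 1(iii) is also a guarantee for I-POWI with these data. We do not claim the optimality condition for $\tilde A_r$.

\section{Computational Cost}
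\subsection{Cost of Q-POWI}
Since $e_k\le\|G_0\|_w$, only $O(\varepsilon^{-1}\log(2+\|G_0\|_w/\eta))$ values of $\gamma$ are tried. The number of rounds is therefore polynomial.

The tree is never stored explicitly. By Lemma 4(iii), $\mu$ is constant on each component left after deleting all anchors used so far. There are polynomially many such components and anchors, and we store one value for each. The mass of any remaining subtree is computed from these values and the sizes of complete subtrees. Each anchor is thus found by a descent of $O(b)$ steps.

Anchors have $O(b)$ bits, whatever $\mu$ is. Hence $\Omega$, $\cN$, and $E$ have polynomial length, with a bound that is the same in every round. Before normalization, each value of $\mu$ is a product of at most $t_{\max}$ factors of polynomial length.

The set $\cZ$ contains a ball of radius $2^{-\mathrm{poly}}$ about a small multiple of the identity. For $Z\in\cZ$, Lemma 5 gives $Z[s]\le4$ at $s=0,\dots,\nu$. Inverting the Vandermonde matrix gives $\tr Z\le2^{\mathrm{poly}}$. Separation from $\cZ$ takes polynomial time. The ellipsoid method \citep{gls} therefore finds, in polynomial time, a feasible point that maximizes a given linear function to within $\delta/3$.

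The payoffs $Z[\zeta]$ lie in $[0,1]$. Multiplicative weights on $\cN$, played against these approximate best responses, produces \eqref{game} after $O(\delta^{-2}\log|\cN|)$ steps \citep{freund}.

Finally, a rational $LDL^T$ factorization gives rational vectors $z_l$. Indeed, each pivot $a/a'=aa'/a'^2$ is a sum of polynomially many rational squares, by the binary expansion of $aa'$. The Nehari solution and \eqref{normal} require only linear algebra over $\mathbb Q$. This proves Theorem 1(iv).

\subsection{Necessity of the Quadratic Order}
The exponential time hypothesis \citep{ip} implies that satisfiability of 3-CNF formulas in $n$ variables cannot be decided in time $2^{o(n)}$.

\head{Theorem 2:} Fix $\alpha\in(0,1)$ and a positive integer $c$. Suppose that a deterministic algorithm runs in time polynomial in $k$ and the input length. Suppose that, for every instance with $p=1$ and $\W=1$, it returns a rational realization of a stable ROM of order at most $ck^{2-\alpha}$ with
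\[
\|(G-\tilde G_r)\V\|_{\mathcal H_2}\le m^ce_k+1.
\]
Then 3-CNF satisfiability in $n$ variables can be decided in time $2^{O(\sqrt n\log n)}$. In particular, the exponential time hypothesis fails.

\head{Proof:} We encode a 3-CNF formula by a monotone formula, and the latter by a system whose inputs can be used only through notch filters. We then show that a ROM of low order can contain few of these notches.

\emph{Step 1: a monotone formula.} Pad the 3-CNF formula to $t^2$ variables, with $t$ large, and split them into $t$ blocks of $t$ variables. A \emph{label} is a block together with an assignment to it, and we regard the assignment as an integer below $2^t$. Put $L=t^\ell$, where $\ell$ is a fixed integer with $\ell\alpha^2>12+8/\alpha$.

We use \citep[Theorem 1.3]{guv} with expansion parameter $1/2$. It gives an efficiently computable bipartite graph from the $t2^t$ labels to $\{1,\dots,n_0\}$, with left degree $D_0$, such that any $L$ labels have at least $L/2$ neighbors, and
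\[
D_0=O\big((\log(t2^t)\log L)^{1+1/\alpha}\big)=O(t^{2+2/\alpha}),\qquad n_0\le D_0^2L^{1+\alpha}.
\]
A label is \emph{available} in $S\subseteq\{1,\dots,n_0\}$ if all its neighbors are in $S$. Let $\mathcal F(S)$ be the following statement.
\begin{quote}
For each prime $\wp$ among the first $tL^2$ primes, there are residues $z_1,\dots,z_t$ modulo $\wp$ such that, for each clause, there are available labels for its blocks that satisfy the clause and are congruent to the residues of those blocks.
\end{quote}
Writing the quantifiers as AND and OR gates makes $\mathcal F$ a monotone formula. Each leaf tests whether some index $j$ is in $S$, and an empty OR is false. The formula has $m=2^{O(t\log t)}$ nodes, and $m\ge t$.

If the 3-CNF formula is satisfiable, the neighbors of the $t$ labels of a satisfying assignment form a set $S$ with $|S|\le tD_0$ and $\mathcal F(S)$ true.

Conversely, suppose that $|S|<L/2$ and $\mathcal F(S)$ is true. Fewer than $L$ labels are available. The product of the positive differences between available assignments to the same block is less than $2^{tL^2}$. Hence one of the first $tL^2$ primes does not divide it. For that prime, each residue determines at most one available label of its block. The labels chosen for different clauses then agree, so the 3-CNF formula is satisfiable.

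\emph{Step 2: a linear system.} Give each node $l$ of $\mathcal F$ a real variable $x_l$. Require the root to equal $1$, each AND node to equal each of its children, and each OR node to equal the sum of its children. This is a system $xM=y_0$ for a row vector $x$, with at most $2m$ equations and entries in $\{0,\pm1\}$.

If $\mathcal F(S)$ is true, there is a $0/1$ solution that vanishes on the leaves with indices outside $S$. To obtain it, descend from the root through all children of each AND node and one true child of each OR node. If $\mathcal F(S)$ is false, descend through one false child of each AND node and all children of each OR node. Adding the equations that are met shows that every real $x$ satisfies
\begin{equation}\label{false}
1\le\|xM-y_0\|_1+\sum_{\text{leaves }l\text{ with index outside }S}|x_l|.
\end{equation}
If $\mathcal F$ is false on the full set, we reject. Otherwise, compute a $0/1$ solution $x^0$.

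\emph{Step 3: the system and the weight.} Put
\[
d=t^2n_0,\quad k=2dtD_0+1,\quad R=m^{c+2},\quad\Lambda=9mR,\quad\tau=(2\Lambda m^2dn_0)^{-2}.
\]
For $1\le j\le n_0$, put $\theta_j=j/n_0$ and
\[
N_j(s)=\left(\frac{(s+\tau^2)^2+\theta_j^2}{(s+\tau)^2+\theta_j^2}\right)^d.
\]
Each of its $2d$ first-order factors is bounded by $1$ in the right half-plane. Telescoping the product gives
\begin{equation}\label{notch}
|N_j(s)|\le1,\qquad|1-N_j(s)|\le\frac{2d\tau}{\re s},\qquad\|1-N_j\|_{\mathcal H_2}\le2d\sqrt\tau.
\end{equation}
Let $N_{(l)}=N_j$ if $l$ is a leaf with index $j$, and $N_{(l)}=1$ if $l$ is not a leaf. Define the stable systems
\[
G(s)=\Big(\frac{x_l^0N_{(l)}(s)}{s+1}\Big)_{l=1}^m,\qquad
\V(s)=\begin{bmatrix}\operatorname{diag}\big(1/N_{(l)}(s)\big)&\Lambda M\end{bmatrix}.
\]
Cascade realizations of them have length $2^{O(t\log t)}$. Run the assumed algorithm, let $g$ be its output, and let $r$ be the order of $g$. Put $\hat x=2g(1)$, and let $\hat S$ be the set of indices of the leaves with $|\hat x_l|\ge1/(2m)$. We accept if $|\hat S|<L/2$ and $\mathcal F(\hat S)$ is true.

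By Step 1, an unsatisfiable formula is never accepted. From now on, assume that the formula is satisfiable.

\emph{Step 4: $\mathcal F(\hat S)$ is true.} Take a $0/1$ solution $x$ whose nonzero leaves have at most $tD_0$ different indices. The row $(x_lN_{(l)}/(s+1))_l$ has a common denominator of degree at most $k$, so its order is at most $k$. Its error in the first block of $\V$ is at most $\sqrt m$. Since $(x^0-x)M=0$, its error in the second block is at most $\Lambda m^2\cdot2d\sqrt\tau\le1$, by \eqref{notch}. Thus $e_k\le m$ and $\|(G-g)\V\|_{\mathcal H_2}\le R$. In particular, $g$ is strictly proper.

Every $F\in\mathcal H_2$ satisfies $|F(s)|\le\|F\|_{\mathcal H_2}/\sqrt{2\re s}$. Applied to the second block at $s=1$, this gives $|(2G(1)-\hat x)M|\le2R/\Lambda$. Also $|2G(1)M-y_0|\le2m^2d\tau\le1/\Lambda$, by \eqref{notch}. Hence
\[
\|\hat xM-y_0\|_1\le3R\sqrt{2m}/\Lambda\le1/3.
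\]
The sum in \eqref{false} is at most $1/2$ for $x=\hat x$ and $S=\hat S$. So $\mathcal F(\hat S)$ is true.

\emph{Step 5: each index in $\hat S$ needs many poles.} Let $\Delta$ be the characteristic polynomial of the ROM, and put $T=\log(1/\tau)$. Then $T\to\infty$ and $T=O(t\log t)$, so $n_0T=o(d)$. We claim that every $j\in\hat S$ satisfies
\begin{equation}\label{mass}
\sum_{\Delta(\lambda)=0}\re\frac{1/n_0}{1/n_0+\ii\theta_j-\lambda}\ge\frac d4,
\end{equation}
where roots are counted with multiplicity.

Take a leaf $l$ with index $j$ and $|g_l(1)|\ge1/(4m)$. The first block gives $\|g_l/N_j\|_{\mathcal H_2}\le2R$. Reflect the right half-plane zeros of $g_l$ into the left half-plane. This preserves the modulus on the axis and does not decrease $|g_l(1)|$. We obtain $F=P/\Delta$, where $P$ has no zeros in the open right half-plane.

We have $|F/N_j|\le\tau^{-2}$ for $\re s\ge\tau^2$, and $|F(1)/N_j(1)|\ge\tau$. Thus $u=\log(\tau^{-2}|N_j/F|)$ is nonnegative and harmonic for $\re s>\tau^2$, with $u(1)\le3T$. At $s_1=1/n_0+\ii\theta_j$, Harnack's inequality and the gradient estimate for nonnegative harmonic functions give
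\[
u(s_1)=O(n_0T),\qquad|\nabla u(s_1)|=O(n_0^2T).
\]

For a rational function $Q$, write $\psi_Q(y)=\log|Q(e^y+\ii\theta_j)|$. Put $y_-=-2T$ and $y_+=-\log n_0$. By \eqref{notch}, $N_j=1+o(1)$ on the disc of radius $1/(2n_0)$ about $s_1$. Therefore
\[
\psi_F(y_+)\ge-O(n_0T),\qquad|\psi_F'(y_+)|=O(n_0T).
\]
On the other hand, $|N_j(\tau^2+\ii\theta_j)|\le(2\tau)^d$, so $\psi_F(y_-)\le2T-d(T-\log2)$.

If $\re\lambda\le0$, then $|e^y+\ii\theta_j-\lambda|^2$ is a polynomial in $e^y$ with nonnegative coefficients. Its logarithm is convex and nondecreasing in $y$. Hence $\psi_P$ is convex and $\psi_\Delta$ is nondecreasing. Since $\psi_P=\psi_F+\psi_\Delta$ and $0<y_+-y_-\le2T$,
\[
\psi_P'(y_+)\ge\frac{\psi_P(y_+)-\psi_P(y_-)}{y_+-y_-}
\ge\frac{\psi_F(y_+)-\psi_F(y_-)}{y_+-y_-}\ge\frac d2-o(d).
\]
Thus $\psi_\Delta'(y_+)=\psi_P'(y_+)-\psi_F'(y_+)\ge d/4$ for large $t$. This is \eqref{mass}.

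\emph{Step 6: counting.} For a fixed $\lambda$, the summand in \eqref{mass} is a positive unimodal function of $\theta_j$, with maximum at most $1$ and integral $\pi/n_0$. Its sum over $j$ is at most $1+\pi$. Hence $|\hat S|\le17r/d$. Using $r\le ck^{2-\alpha}$, $k\le3dtD_0$, and $d\le(tD_0)^2L^{1+\alpha}$, we obtain
\[
|\hat S|=O\big((tD_0)^2d^{1-\alpha}\big)=O\big(t^{12+8/\alpha}L^{1-\alpha^2}\big)=o(L).
\]
So the formula is accepted. The whole procedure takes time $2^{O(t\log t)}$.\done

\head{Remark 2:} Theorem 1 gives order $O(k^2)$ on the same class of instances, with error at most $2e_k+1$. The exponent $2$ is therefore optimal on this class under the exponential time hypothesis. The weight in the proof can be made square by adding unused inputs to $G$ and zero rows to $\V$, which at most triples $m$.

\section{Illustrative Example}
We report no benchmark experiments. The following example, which can be checked by hand, shows that \eqref{opt} differs from the two single-sided conditions targeted in \citep{powi}.

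Let $G=\V=\W=1/(s+1)$ and $\Delta=s+2$, and put $F=1/(s+2)$. Then
\[
\langle F,F\rangle_w=\frac1{18},\qquad\langle F,G\rangle_w=\frac{43}{432},\qquad\|G\|_w^2=\frac3{16}.
\]
Equation \eqref{normal} gives $\tilde G_r=\frac{43}{24}F$, with squared error $95/10368$. With either weight alone, the first two inner products are $1/12$ and $5/36$. Both single-sided conditions then give $\frac53F$, whose squared double-sided error is $104/10368$.

\section{Conclusion}
For stable systems and weights with rational realizations, the poles of a pseudo-optimal ROM can be selected in polynomial time so that its weighted $\mathcal H_2$-error is at most $(1+\varepsilon)e_k+\eta$. The ROM is stable, satisfies both double-sided pseudo-optimality conditions, and has order $O(\min(m,p)k^2/\varepsilon)$ for all such weights. Under the exponential time hypothesis, the exponent of $k$ cannot be reduced. Our lower bound uses many inputs. It leaves open the best exponent for single-input single-output systems, and whether the factors $\min(m,p)$ and $1/\varepsilon$ are necessary.

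\end{document}
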